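# The Price of Smoothness in GANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Minami and Fukumizu derive stable GAN training from a smoothness condition on the loss: the gradient of the optimal discriminator must be Lipschitz in the generated distribution, with respect to the Wasserstein-1 distance. We determine what this condition costs, for every data distribution and with constants independent of the dimension. Let $N(r)$ be the number of atoms needed to approximate the data within distance $r$. At distance $r$ from the data, a convex $\beta$-smooth loss cannot guarantee an excess value above order $\beta r^2/N(Cr)$, and a single convex loss guarantees order $\beta r^2/N(r/C)$ for all $r$. In dimension $d$ this attains the exponent $d+2$, which no smooth kernel loss attains. We also show that the least error of a $\beta$-smooth approximation to the Wasserstein loss is, up to universal constants, the value of a facility location problem. Requiring the approximation to be convex costs an extra logarithm, which on a finite data set is determined by the minimum spanning tree.

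## 1 Introduction: what smoothness costs

A generative adversarial network (Goodfellow et al., 2014) with an optimal discriminator runs gradient descent on $\theta\mapsto J(\mu_\theta)$. Here $\mu_\theta$ is the generated distribution and $J$ is a convex loss minimized at the data distribution $\mu_0$. Chu et al. (2020) study the stability of this descent through three conditions on the optimal discriminator $\Phi_\mu$:

- **(D1)** $\Phi_\mu$ is $\alpha$-Lipschitz;
- **(D2)** $\nabla\Phi_\mu$ is $\beta_1$-Lipschitz;
- **(D3)** $|\nabla\Phi_\mu(x)-\nabla\Phi_\nu(x)|\le\beta\,W_1(\mu,\nu)$ for all $x,\mu,\nu$.

For a generator that is $A$-Lipschitz in its parameters, the learning rate they certify is at most $1/(A^2\beta)$. They enforce (D3) by inf-convolution with a squared maximum mean discrepancy (MMD), and they give conditions under which $\mu_0$ remains the unique minimizer.

Uniqueness of the minimizer does not say how well the smoothed loss separates a poor generator from a good one. The loss could be almost flat far from the data. If so, one would like to know whether the kernel is to blame or (D3) itself. We ask two questions:

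**Q1.** How fast can a loss satisfying (D3) grow away from the data?

**Q2.** How closely can such a loss approximate the Wasserstein GAN loss $W_1(\cdot,\mu_0)$ of Arjovsky et al. (2017)?

We make the following contributions.

1. We answer Q1 for every target, up to universal constants (Theorem 1). The optimal loss is not an MMD.
2. We answer Q2 for every target, up to universal constants (Theorem 2).
3. We show that convex approximations can be worse than general ones by an unbounded factor. We determine their error up to constants for finite data sets and large $\beta$ (Theorem 3), and up to an iterated logarithm in general (Theorem 4). No formula based on quantization errors alone can remove the latter gap.

### 1.1 Related work

**Kernel losses.** For squared MMDs, Q1 asks for inequalities of the form $\mathrm{MMD}^2\ge c\,W_1^p$. Vayer and Gribonval (2023) show that bounded kernels on a ball require $p\ge d$. The closest result is due to Pegoraro (2026). Among kernels with a Lipschitz feature map, which are exactly those whose squared MMD is smooth in our sense, he shows that the inequality can hold for all pairs of distributions on a ball if and only if $p>d+2$. Our obstruction covers every convex smooth loss and adapts to the individual target. Our construction reaches the excluded endpoint.

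**Smoothing.** Log-sum-exp smoothing is classical (Nesterov, 2005), and Samakhoana and Grimmer (2025) prove that it is nearly optimal for the coordinatewise maximum. Daudin et al. (2024) regularize functionals of measures in negative Sobolev spaces whose order grows with $d$. Sanjabi et al. (2018) and Bertucci and Lions (2024) smooth transport costs in weaker senses, to which our lower bounds do not apply. We know of no earlier matching bounds for (D3).

**Tools.** Testing smoothness against martingales goes back to Pisier (1975). One of our martingales is a variant of pivotal sampling (Deville and Tillé, 1998). Another uses the theorem of Khan et al. (2019) that a shortest perfect matching spans an isometric copy of $\ell_1^k$ in the transport norm; Lemma 2 extends this to points along the matched segments. The upper bounds use $\ell_q$ norms as smooth maxima (see Guzmán and Nemirovski, 2015), a scaling property of log-concave integrals familiar from annealing (Kalai and Vempala, 2006), and the method of Lorentz (1966) for bounding metric entropy.

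### 1.2 Notation

The set $X\subset\mathbb R^d$ is compact and convex with diameter $D$, and $\mathcal P(X)$ is its set of probability measures. The target $\mu_0\in\mathcal P(X)$ is not a point mass. For a signed measure of total mass zero, $\|\xi\|=\sup_{\mathrm{Lip}(f)\le1}\int f\,d\xi$ is the Kantorovich–Rubinstein norm. We write $W(\mu)=W_1(\mu,\mu_0)=\|\mu-\mu_0\|$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

## 2 Limits of smooth GAN losses

This section states the answers to Q1 and Q2. We phrase (D3) so that it needs neither convexity of $J$ nor differentiability in $x$.

**Definition 1 (Smooth loss).** A loss $J:\mathcal P(X)\to\mathbb R$ is **$\beta$-smooth** if there are continuous functions $\Phi_\mu$ such that, for all $\mu,\nu\in\mathcal P(X)$,
$$\frac{d}{ds}J(\mu+s(\nu-\mu))\Big|_{s=0^+}=\int\Phi_\mu\,d(\nu-\mu),\qquad \mathrm{Lip}(\Phi_\mu-\Phi_\nu)\le\beta\|\mu-\nu\|.$$

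Every convex loss satisfying (D3) is $\beta$-smooth. Our bounds depend on the target through its quantization errors (Graf and Luschgy, 2000).

**Definition 2 (Quantization).** Let $e_n=\min\int\operatorname{dist}(x,S)\,d\mu_0$, over sets $S\subset X$ of at most $n$ points. Define
$$N(r)=\min\{n:e_n\le r\},\qquad Q(b)=\min_{n\ge1}\Big\{e_n+\frac{n-1}{b}\Big\}.$$

Thus $Q(b)$ is the value of the facility location problem in which each facility after the first costs $1/b$. The function $Q(b)$ is nonincreasing, $bQ(b)$ is nondecreasing, and
$$\min(1,be_1)\le bQ(b)\le be_1.\tag{1}$$

**Theorem 1 (Optimal growth).** *Let $\beta>0$.*

*(a) Let $J$ be convex, $\beta$-smooth and minimized at $\mu_0$. For every $0<r<e_1/42$ there is a $\mu$ with $W(\mu)=r$ and*
$$J(\mu)-J(\mu_0)\le504\,\frac{\beta r^2}{N(42r)}.$$

*(b) There is a convex $\beta$-smooth $J$ with $J(\mu_0)=0$ such that, whenever $W(\mu)=r>0$,*
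$$J(\mu)\ge10^{-6}\,\frac{\beta r^2}{N(r/72)}.$$
*Its discriminators are continuously differentiable and satisfy (D3) and (D1) with $\alpha=\beta D$. They satisfy (D2) with $\beta_1=\beta\sum_{k\ge0}1/N(2^{-k}D)$ when this sum is finite.*

In particular, a convex smooth loss can grow quadratically in $W_1$ if and only if the target has finite support.

For Q2, let $\mathcal E(\beta)$ be the infimum of $\sup_\mu|J(\mu)-W(\mu)|$ over all $\beta$-smooth losses. Let $\mathcal E_{\rm cvx}(\beta)$ be the same infimum over convex $\beta$-smooth losses.

**Theorem 2 (Optimal approximation).** *For every $\beta>0$,*
$$\tfrac1{504}\,Q(\beta)\le\mathcal E(\beta)\le2\,Q(\beta).$$

Accuracy $\epsilon$ therefore forces $\beta\ge(N(504\epsilon)-1)/(504\epsilon)$. The certified learning rate falls in inverse proportion to the number of atoms needed to store the data at that accuracy. Table 1 gives two examples; its last column comes from Section 5.

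*Table 1: Orders of the optimal growth (small $r$) and errors (large $\beta$). Constants in the first row depend on the target.*

| Target | Growth | $\mathcal E(\beta)$ | $\mathcal E_{\rm cvx}(\beta)$ |
|---|---|---|---|
| $k$-dimensional, with $e_n$ of order $n^{-1/k}$ | $\beta r^{k+2}$ | $\beta^{-1/(k+1)}$ | $\beta^{-1/(k+1)}$ |
| Uniform on $n$ points with distances in $[1,2]$ | $\beta r^2/n$ | $n/\beta$ | $(n/\beta)\log(\beta/n)$ |

Sections 3 and 4 explain the obstructions and the constructions. All proofs are in the appendices.

## 3 Finding flat directions with martingales

Along a martingale, a smooth loss increases on average by at most a multiple of the sum of the squared step sizes. The Wasserstein distance can increase by the sum of the step sizes themselves. We show that every target admits a martingale with quadratic variation $O(Q(b)/b)$ that travels a distance of order $Q(b)$. This gives the following inequality, which implies Theorem 1(a) and the lower bound in Theorem 2.

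**Proposition 1.** *For every $\beta$-smooth $J$ and every $b>0$, there is a $\mu\in\mathcal P(X)$ with*
$$J(\mu)-J(\mu_0)\le\frac\beta b\Big(6W(\mu)-\frac{Q(b)}7\Big).$$

### 3.1 From flat directions to slow training

At the certified learning rate, flatness bounds the speed of training, regardless of how the loss is scaled.

**Corollary 1.** *Let $J$, $r$ and $\mu$ be as in Theorem 1(a). Suppose that $W_1(\mu_\theta,\mu_{\theta'})\le A|\theta-\theta'|$ and that $\theta\mapsto J(\mu_\theta)$ has an $L$-Lipschitz gradient, where $L\ge A^2\beta$. If $\mu_{\theta_0}=\mu$, then gradient descent with step size $1/L$ needs at least $N(42r)/4032$ steps to halve the Wasserstein error.*

## 4 Enforcing (D3) with families of discriminators

Our constructions take smooth maxima over explicit families of discriminators. At each scale, exponentially many in $N$ suffice.

**Proposition 2.** *For every $\rho>0$ there is a family $\Psi_\rho$ of at most $5^{N(\rho)-1}$ functions, each $1$-Lipschitz with a $(1/\rho)$-Lipschitz gradient, such that*
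$$\max_{\psi\in\Psi_\rho}\int\psi\,d(\mu-\mu_0)\ge\frac{W(\mu)}6-3\rho\qquad\text{for all }\mu.$$

### 4.1 From finite families to optimal growth

Let $q=2N(\rho)$ and $h(u)=u-\arctan u$. The loss of Theorem 1(b) is
$$J(\mu)=\frac\beta{28}\sum_{\rho\in\{D,D/2,\dots\}}\frac{\rho^2}{N(\rho)}\,h\Big(\frac{H_\rho(\mu)}\rho\Big),\qquad H_\rho(\mu)=\Big(\frac1{|\Psi_\rho|}\sum_{\psi\in\Psi_\rho}\Big(\int\psi\,d(\mu-\mu_0)\Big)^{q}\Big)^{1/q}.\tag{2}$$

The function $h$ is cubic near zero and asymptotically linear. As a result, only scales comparable to $W(\mu)$ contribute much curvature at $\mu$. A quadratic loss has the curvature of all scales at every point, which is why kernels miss the endpoint.

The construction can also be made independent of the target.

**Corollary 2.** *Let $X$ be the unit ball. There are a constant $c_d>0$ and a convex function $R$ such that, for all $\mu,\nu\in\mathcal P(X)$, the loss $R(\cdot-\nu)$ is $\beta$-smooth and $R(\mu-\nu)\ge c_d\,\beta\,W_1(\mu,\nu)^{d+2}$, with $R(0)=0$.*

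### 4.2 From two temperatures to optimal approximation

Let $\hat\mu_0=\sum_{i=1}^np_i\delta_{y_i}$ be a quantization of the target. For $w\in\mathbb R^n$, put
$$\varphi_w(x)=\min_i\,(w_i+|x-y_i|),\qquad G_\mu(w)=\int\varphi_w\,d\mu-\sum_ip_iw_i.\tag{3}$$
Then $W_1(\mu,\hat\mu_0)=\max_wG_\mu(w)$. Fix $w_n=0$ and consider the soft maximum
$$F_\tau(\mu)=\tau\log\int\exp(G_\mu(w)/\tau)\,dw.\tag{4}$$
Its error involves the logarithm of the volume of the near-optimal $w$, which varies with $\mu$. Since $G_\mu$ is concave, this volume changes by at most a factor $2^{n-1}$ when the temperature doubles. The combination $2F_\tau-F_{2\tau}$ therefore cancels it, and gives the upper bound in Theorem 2.

All approximations in this paper are built from soft maxima. For any $\delta>0$, they can be made to satisfy (D1) with $\alpha=3$ and (D2) with $\beta_1=3/\delta$, at an additional error of $3\delta$ (Appendix A).

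## 5 The price of convexity

The adversarial formulation of a GAN comes from convex duality, and $2F_\tau-F_{2\tau}$ need not be convex. In general, no convex loss matches its accuracy.

**Theorem 3 (Finite data sets).** *Let $\mu_0$ be uniform on $n\ge2$ points at mutual distances at least $n/\beta$. Let $\ell_1,\dots,\ell_{n-1}$ be the edge lengths of a minimum spanning tree. Then*
$$\mathcal E(\beta)\asymp\frac n\beta,\qquad\mathcal E_{\rm cvx}(\beta)\asymp\frac1\beta\sum_{i=1}^{n-1}\log\frac{2\beta\ell_i}n.$$

So although $W$ is convex, its best smooth approximations are not convex for large $\beta$, even when there are only two data points.

**Theorem 4 (General targets).** *For every $\beta>0$,*
$$\frac1\beta\sup_{0<b\le\beta}bQ(b)\Big(1+\log\frac\beta b\Big)\ \lesssim\ \mathcal E_{\rm cvx}(\beta)\ \lesssim\ \frac1\beta\int_0^\beta Q(b)\,db.$$
*The expression on the right is at most $1+\log(1+\log_+(\beta e_1))$ times the expression on the left.*

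### 5.1 From matchings to logarithms

Call pairs $(x_j,y_j)_{j\le k}$ of $2k$ distinct points a **minimal matching** if no perfect matching of these points has smaller total length. Both lower bounds follow from the next proposition.

**Proposition 3.** *Suppose that $\mu_0\ge\sum_jm_j(\delta_{x_j}+\delta_{y_j})$ for a minimal matching and masses $m_j\ge0$. If $J$ is convex and $\beta$-smooth and $|J-W|\le\epsilon$, then*
$$\sum_{i\ge0}\#\{j:\beta m_j|x_j-y_j|\ge2^i\}\le48\beta\epsilon.$$

The proof places a small atom on each segment and alternates two moves. First it draws new mass from the endpoints to either side of the atom, and convexity bounds the resulting change in $J$. Then it merges the three pieces at random into one atom of twice the mass, and smoothness bounds this change. Each doubling lowers $J-W$ by order $1/\beta$ on average.

Theorem 4 does not determine $\mathcal E_{\rm cvx}$ up to constants for every target. The order of $Q$ does not contain enough information to do so.

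**Proposition 4.** *For each power of two $M\ge4$, there are $\beta\asymp\exp(M)$ and two targets on intervals of the line with the following properties. Both have $e_1\asymp M$, and their functions $Q$ agree on $(0,\infty)$ up to universal constants. The first has $\mathcal E_{\rm cvx}(\beta)\lesssim M/\beta$, and the second has $\mathcal E_{\rm cvx}(\beta)\gtrsim(M\log M)/\beta$.*

## 6 Future work

**Efficient discriminators.** The families in Proposition 2 are exponentially large, so our losses establish what is possible without giving a practical algorithm. It would be useful to know how close a tractable discriminator class can come.

**Weaker notions of smoothness.** Condition (D3) is part of a sufficient condition for stability, and Corollary 1 concerns a worst-case initialization. Our results leave room for faster guarantees that use a weaker notion of smoothness or the structure of a particular generator.

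## Appendix A. Basic tools

**Lemma 1.** *A $\beta$-smooth $J$ is continuous. If $\nu_0,\dots,\nu_T$ is a finitely valued martingale in $\mathcal P(X)$ with $\nu_0$ deterministic, then*
$$\mathbb EJ(\nu_T)\le J(\nu_0)+\tfrac\beta2V,\qquad V=\sum_k\mathbb E\|\nu_{k+1}-\nu_k\|^2.$$

*Proof.* Along $\mu_s=\mu+s(\nu-\mu)$, the derivative of $J$ is $\int\Phi_{\mu_s}d(\nu-\mu)$. Integrating gives
$$\Big|J(\nu)-J(\mu)-\int\Phi_\mu\,d(\nu-\mu)\Big|\le\tfrac\beta2\|\nu-\mu\|^2.$$
This proves continuity. Along a martingale the linear terms have mean zero. ∎

**Lemma 2.** *For a minimal matching, points $z_j\in[x_j,y_j]$ and masses $m_j\ge0$,*
$$\Big\|\sum_jm_j(2\delta_{z_j}-\delta_{x_j}-\delta_{y_j})\Big\|=\sum_jm_j|x_j-y_j|.$$

*Proof.* Transport along the segments gives the upper bound. For the lower bound, first take all $m_j=1$. By Birkhoff's theorem, some optimal plan sends exactly two of the $2k$ endpoints to each $z_j$. These pairs form a perfect matching whose length is at most the cost of the plan. Hence the norm is at least $\sum_j|x_j-y_j|$.

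Let $f$ be a $1$-Lipschitz function attaining this norm. Each term $2f(z_j)-f(x_j)-f(y_j)$ is at most $|x_j-y_j|$, so each equals $|x_j-y_j|$. The same $f$ then works for all $m_j\ge0$. ∎

Call atoms $y_i$ with masses $p_i$ **$t$-separated** if $\min(p_i,p_j)|y_i-y_j|\ge t$ for all $i\ne j$. Call a set $S=\{y_1,\dots,y_n\}$ **optimal for $Q(b)$** if $\int\operatorname{dist}(x,S)\,d\mu_0+(n-1)/b=Q(b)$. We write $\pi:X\to S$ for a measurable nearest-point map and $\hat\mu_0=\pi_\#\mu_0=\sum p_i\delta_{y_i}$.

**Lemma 3.** *(i) If $S$ is optimal for $Q(b)$, the $y_i$ with masses $p_i$ are $(1/b)$-separated. (ii) If $\mu_0$ has $P$ atoms that are $(1/b)$-separated, then $bQ(b)\ge(P-1)/2$.*

*Proof.* (i) Deleting $y_i$ and sending its cell to $y_j$ saves $1/b$ and costs at most $p_i|y_i-y_j|$.

(ii) The open balls of radius $1/(2bp_i)$ about the atoms are disjoint. A set of $n$ points misses at least $P-n$ of them, so $be_n\ge(P-n)/2$. Add $n-1$ and minimize over $n$. ∎

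To verify smoothness, it suffices to bound the second derivative by $|J''(\mu)[\xi,\xi']|\le\beta\|\xi\|\|\xi'\|$. Indeed, take $\xi=\nu-\mu$ and $\xi'=\delta_x-\delta_y$, and integrate from $\mu$ to $\nu$. For convex $J$, the case $\xi=\xi'$ is enough by Cauchy–Schwarz.

**Lemma 4.** *Let $G_\mu(w)=\int\psi_w\,d\mu-c_w$, where $w$ ranges over a measure space and each $\psi_w$ is $1$-Lipschitz. If the soft maximum (4) is finite, it is convex and $(1/\tau)$-smooth. For counting measure on $K$ points, $0\le F_\tau-\max_wG\le\tau\log K$.*

*Proof.* Consider the probability measure proportional to $\exp(G_\mu/\tau)\,dw$. The first derivative in direction $\xi$ is the mean of $\int\psi_w\,d\xi$. The second is its variance divided by $\tau$, which lies in $[0,\|\xi\|^2/\tau]$. The last claim is immediate. ∎

We use two standard facts.

- A ball of radius $R$ in a normed space of dimension $k$ has an $s$-net, contained in the ball, of at most $(1+2R/s)^k$ points.
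- For every $1$-Lipschitz $f$ on $X$ and $\delta>0$, there is a $1$-Lipschitz $g$ on $\mathbb R^d$ with $(1/\delta)$-Lipschitz gradient and $f-\delta\le g\le f$ on $X$ (Lasry and Lions, 1986). It is obtained from a bounded $1$-Lipschitz extension by inf-convolution with $|\cdot|^2/(4\delta)$, followed by sup-convolution with $-|\cdot|^2/(2\delta)$.

Applying the second fact to every $\psi_w$ changes $F_\tau$ by at most $\delta$. The discriminators of $F_\tau$ are averages of the $\psi_w$ up to constants, so this proves the claim about (D1) and (D2) in Section 4.2.

Finally, the functions in (3) satisfy
$$G_\mu(w)\le W_1(\mu,\hat\mu_0),\qquad G_\mu(w)\ge\int f\,d(\mu-\hat\mu_0)-\sum_ip_i\,(w_i-f(y_i)).\tag{5}$$
The first inequality holds for all $w$, since $\varphi_w(y_i)\le w_i$. The second holds whenever $f$ is $1$-Lipschitz and all $w_i\ge f(y_i)$, since then $\varphi_w\ge f$.

## Appendix B. Proofs for Section 3

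**Proof of Proposition 1.** Put $t=1/b$ and
$$\Delta=\max_\mu\Big\{6W(\mu)-\frac{J(\mu)-J(\mu_0)}{\beta t}\Big\}.$$
We must show that $Q(b)\le7\Delta$. For fixed $J$, both sides are continuous in $\mu_0$, so we may assume that $\mu_0$ has finite support. By Lemma 1, every martingale started at $\mu_0$ satisfies
$$\Delta\ge6\,\mathbb EW(\nu_T)-\frac V{2t}.\tag{6}$$
Let $S$ be optimal for $Q(b)$, with cells $C_i=\pi^{-1}(y_i)$ and costs $d_i=\int_{C_i}|x-y_i|\,d\mu_0$. Then $\sum d_i=e_n$ and $Q(b)=e_n+(n-1)t$.

*Moving mass within cells.* For an atom $x$ with current mass $m_x$, let $r_x=|x-\pi(x)|$ and $U_x=m_xr_x$. Call $x$ free if $m_x>0$ and $U_x<2t$.

While some cell contains two free atoms $x,x'$, add $Z(\delta_x-\delta_{x'})$ to the measure, choosing $Z$ as follows. The values that keep both masses nonnegative and both $U_x,U_{x'}\le2t$ form a compact interval with $0$ in its interior. Let $Z$ have mean zero and take the two endpoint values. Each step permanently removes a free atom, so the process ends.

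At the end, each cell has at most one free atom, and every other atom of positive mass has $U_x\ge2t$. Since $\mathbb E\sum_xU_x=e_n$, the number $K$ of atoms satisfies $\mathbb EK\le n+e_n/(2t)$. Also $W(\nu_T)\ge e_K\ge Q(b)-(K-1)t$. Hence $\mathbb EW(\nu_T)\ge e_n/2$.

Each step has squared norm at most $2(Zr_x)^2+2(Zr_{x'})^2$. Each $U_x$ is a martingale that is either constant or stays in $[0,2t]$. Using terminal values,
$$V\le2\sum_x\operatorname{Var}U_x\le4t\sum_x\mathbb EU_x=4te_n.$$
By (6), $\Delta\ge e_n$.

*Moving mass between cells.* At most $4e_n/t$ cells have $d_i>t/4$. We can therefore choose $2k\ge n-1-4e_n/t$ cells with $d_i\le t/4$. Take a minimal matching of their centers. For a matched pair $(y_i,y_j)$, put
$$m=\frac t{|y_i-y_j|},\qquad\eta=m\Big(\frac{\mu_0|_{C_i}}{p_i}-\frac{\mu_0|_{C_j}}{p_j}\Big).$$
Lemma 3(i) gives $m\le\min(p_i,p_j)$. Thus $\|\eta-m(\delta_{y_i}-\delta_{y_j})\|\le d_i+d_j\le t/2$.

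Add the $k$ measures $\eta$ to $\mu_0$ one at a time, with independent uniform signs. The cells are disjoint, so this is a martingale in $\mathcal P(X)$, and $V\le9kt^2/4$. Lemma 2, with each $z$ at an endpoint, gives $W(\nu_T)\ge kt-kt/2$. By (6), $\Delta\ge kt$.

Combining the two bounds, $Q(b)=e_n+(n-1)t\le5e_n+2kt\le7\Delta$. ∎

**Proof of Theorem 1(a).** Let $n=N(42r)\ge2$ and $b=(n-1)/(42r)$. For $k<n$ we have $e_k>42r$, and for $k\ge n$ we have $(k-1)/b\ge42r$. Hence $Q(b)\ge42r$.

Let $\nu$ be the measure from Proposition 1. Since $J(\nu)\ge J(\mu_0)$, we get $W(\nu)\ge r$. Put $\mu=\mu_0+\frac r{W(\nu)}(\nu-\mu_0)$. Then $W(\mu)=r$, and convexity gives
$$J(\mu)-J(\mu_0)\le\frac{6\beta r}b=\frac{252\beta r^2}{n-1}\le\frac{504\beta r^2}n.\qquad∎$$

**Proof of the lower bound in Theorem 2.** Suppose that $|J-W|\le\epsilon$. Proposition 1 with $b=6\beta$ gives $W(\mu)-2\epsilon\le W(\mu)-Q(6\beta)/42$. Now use $Q(6\beta)\ge Q(\beta)/6$. ∎

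**Proof of Corollary 1.** Each step lowers the loss by at least $\frac L2|\theta_{k+1}-\theta_k|^2$. By Cauchy–Schwarz,
$$W_1(\mu_{\theta_T},\mu)^2\le A^2T\cdot\frac2L\,(J(\mu)-J(\mu_0))\le\frac{1008\,Tr^2}{N(42r)}.$$
Halving the error requires the left side to be at least $r^2/4$. ∎

## Appendix C. Proofs for Section 4

**Proof of Proposition 2.** Choose $S$ with $n=N(\rho)$ points and $\int\operatorname{dist}(x,S)\,d\mu_0\le\rho$. Functions on $S$ modulo constants, with the Lipschitz norm, form a space of dimension $n-1$. Take a $\frac12$-net of its unit ball with at most $5^{n-1}$ elements. Extend each element $g$ to a $1$-Lipschitz function on $X$, and set $\psi_g=\frac13(g+2\operatorname{dist}(\cdot,S))$. Then $\psi_g$ is $1$-Lipschitz and
$$g\circ\pi+\operatorname{dist}(\cdot,S)\le3\psi_g\le g\circ\pi+3\operatorname{dist}(\cdot,S).$$

Given $\mu$, let $s=\int\operatorname{dist}(x,S)\,d\mu$. Some $g$ in the net satisfies
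$$\int g\circ\pi\,d(\mu-\mu_0)\ge\tfrac12W_1(\pi_\#\mu,\pi_\#\mu_0)\ge\tfrac12(W(\mu)-s-\rho).$$
For this $g$, we get $3\int\psi_g\,d(\mu-\mu_0)\ge\frac12W(\mu)-\frac72\rho$. Lasry–Lions smoothing with $\delta=\rho$ changes $\int\psi_g\,d(\mu-\mu_0)$ by at most $\rho$, which proves the claim. ∎

**Proof of Theorem 1(b).** Normalize all $\psi$ to vanish at a fixed point of $X$. Write $r=W(\mu)$, $n=N(\rho)$ and $u=H_\rho(\mu)/\rho$. Since $|\Psi_\rho|^{1/q}\le\sqrt5<3$, Proposition 2 gives
$$\frac r{18\rho}-1\le u\le\frac r\rho.\tag{7}$$

Let $J_\rho=(\rho^2/n)\,h(H_\rho/\rho)$. It is convex because $h$ is convex and increasing on $[0,\infty)$. Where $H_\rho>0$, differentiating the $\ell_q$ norm gives
$$H_\rho'[\xi]=\sum_\psi c_\psi\int\psi\,d\xi\quad\text{with }\sum_\psi|c_\psi|\le1,\qquad H_\rho''[\xi,\xi]\le\frac{q-1}{H_\rho}\|\xi\|^2.$$
Since $q=2n$ and $h'(u)=u^2/(1+u^2)$,
$$J_\rho''[\xi,\xi]\le\Big(h''(u)+\frac{2h'(u)}u\Big)\|\xi\|^2\le\frac{4u}{1+u^2}\|\xi\|^2.$$
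Both derivatives of $J_\rho$ extend continuously by zero to points where $H_\rho=0$.

For $r>0$, we sum $4u/(1+u^2)\le\min(4u,\,2,\,4/u)$ over the dyadic scales using (7).

- The scales $\rho\ge r$ have $u\le r/\rho$ and contribute at most $8$.
- The scales $\rho\le r/36$ have $u\ge r/(36\rho)$ and contribute at most $8$.
- At most six scales remain, and they contribute at most $12$.

Thus every partial sum in (2) is $\beta$-smooth. The discriminator of $J_\rho$ is $(\rho/n)h'(u)\sum c_\psi\psi$. It is $\rho$-Lipschitz with a $(1/n)$-Lipschitz gradient. The series for the loss, the discriminators and their gradients therefore converge uniformly. This gives $\beta$-smoothness and the stated constants. Since the $\psi$ are $1$-Lipschitz on all of $\mathbb R^d$, it also gives (D3) in its gradient form.

For the growth bound, choose the scale $\rho\in(r/72,r/36]$. There $u\ge1$ and $h(u)>1/5$, so
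$$J(\mu)\ge\frac{\beta r^2}{28\cdot72^2\cdot5\cdot N(r/72)}\ge10^{-6}\frac{\beta r^2}{N(r/72)}.\qquad∎$$

**Proof of Corollary 2.** In the last two proofs, take $S$ to be a smallest $\rho$-net of $X$ and replace $N(\rho)$ by its size, which is at most $(1+2/\rho)^d$. The families $\Psi_\rho$ then work for every target, and (2) is a fixed convex function of $\mu-\mu_0$. ∎

**Proof of the upper bound in Theorem 2.** Let $S$ be optimal for $Q(\beta)$. Then $\widehat W=W_1(\cdot,\hat\mu_0)$ is within $e_n$ of $W$. If $n=1$, then $\widehat W$ is linear and we are done.

Otherwise all $p_i>0$ by Lemma 3. The function $G_\mu$ is concave, is unchanged by adding a constant to $w$, and satisfies
$$G_\mu(w)\le D-(\min_ip_i)(\max_iw_i-\min_iw_i).$$
So (4) is finite on $\{w_n=0\}$. By (5), $G_\mu$ attains its maximum $\widehat W(\mu)$ at some $w^*$.

Put $g(v)=G_\mu(w^*+v)-\widehat W(\mu)\le0$ and $I(\tau)=\int\exp(g(v)/\tau)\,dv$. Concavity gives $g(2v)\le2g(v)$, so $I(\tau)\le I(2\tau)\le2^{n-1}I(\tau)$. Hence
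$$2F_\tau-F_{2\tau}-\widehat W=2\tau\log\frac{I(\tau)}{I(2\tau)}\in[-2\tau(n-1)\log2,\ 0].$$
By Lemma 4, $2F_\tau-F_{2\tau}$ is $\frac5{2\tau}$-smooth. Take $\tau=5/(2\beta)$ and add the constant $\tau(n-1)\log2$. The error is at most $e_n+2(n-1)/\beta\le2Q(\beta)$. ∎

## Appendix D. Proofs for Section 5

**Proof of Proposition 3.** Let $c_j=m_j|x_j-y_j|$. For $z\in[0,1]^k$, define
$$\zeta_j(z_j)=m_j\big(2\delta_{(1-z_j)x_j+z_jy_j}-\delta_{x_j}-\delta_{y_j}\big),\qquad\zeta(z)=\sum_j\zeta_j(z_j).$$
For $0\le a\le1$, the measure $\mu_0+a\zeta(z)$ lies in $\mathcal P(X)$. By Lemma 2,
$$u(a,z)=J(\mu_0+a\zeta(z))-a\sum_jc_j$$
satisfies $|u|\le\epsilon$.

Fix $a\le\frac12$, a point $z$, and steps $s_j\ge0$ with $z_j\pm s_j\in[0,1]$. Put
$$\mu=\mu_0+a\zeta(z),\qquad\bar\zeta=\tfrac12\big(\zeta(z-s)+\zeta(z+s)\big).$$
Sending each endpoint to the nearer of the two new points gives $\|\bar\zeta\|\le\sum_jc_j(1-2s_j)$. Since $\mu+\frac12\bar\zeta\in\mathcal P(X)$, convexity gives
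$$J(\mu+a\bar\zeta)-J(\mu)\le2a\big(J(\mu+\tfrac12\bar\zeta)-J(\mu)\big)\le a\|\bar\zeta\|+4a\epsilon.\tag{8}$$

Let the $Z_j$ be independent, equal to $z_j$ with probability $\frac12$ and to each of $z_j\pm s_j$ with probability $\frac14$. Then $\mu_0+2a\zeta(Z)$ has mean $\mu+a\bar\zeta$. Revealing the $Z_j$ one at a time gives a martingale. Its $j$th increment has norm at most $4ac_js_j$, because $\|\zeta_j(v)-\zeta_j(v')\|=2c_j|v-v'|$ and $\mathbb E|v-Z_j|\le s_j$ for each of the three values $v$. Lemma 1 and (8) yield
$$\mathbb Eu(2a,Z)\le u(a,z)+4a\epsilon-\sum_j\big(2ac_js_j-8\beta(ac_js_j)^2\big).\tag{9}$$

Choose $s_j=1/(8\beta ac_j)$ if $2a\beta c_j\ge1$, and $s_j=0$ otherwise. Each nonzero term of the sum in (9) then equals $1/(8\beta)$.

Start with all $z_j=\frac12$ and iterate (9) for $a=2^{-i-1}$, $i=I,\dots,0$, with $I$ large. The nonzero steps in a coordinate are at most $\frac14$ and halve each time, so $z$ stays in $[0,1]^k$. Since $\sum a\le1$,
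$$-\epsilon\le\epsilon+4\epsilon-\frac1{8\beta}\sum_{i\ge0}\#\{j:\beta c_j\ge2^i\}.\qquad∎$$

**Proof of Theorem 3.** Lemma 3(ii) and $e_n=0$ give $Q(\beta)\asymp n/\beta$. The first claim follows from Theorem 2.

For the convex upper bound, use (3) with $\hat\mu_0=\mu_0$. Given a $1$-Lipschitz $f$ with $f(y_1)=0$, round each $f(y_i)$ up to a multiple $w_i$ of $n/\beta$. Across a tree edge of length $\ell$, the difference of $w$ takes at most $2\beta\ell/n+3\le5\beta\ell/n$ values. So at most $\prod_i(5\beta\ell_i/n)$ vectors occur. By (5), the maximum of $G_\mu$ over these vectors is within $n/\beta$ of $W(\mu)$. Apply Lemma 4 with $\tau=1/\beta$.

For the lower bound, choose a uniformly random subset of the data of even size, and take a minimal matching of it. Suppose that exactly $k\ge1$ tree edges have length at least $\rho$. Deleting them leaves $k+1$ components at mutual distances at least $\rho$. Each component contains an odd number of chosen points with probability $\frac12$, and in that case a matching edge leaves it. The expected number of matching edges of length at least $\rho$ is therefore at least $k/4$.

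Apply Proposition 3 with $m_j=1/n$, take expectations, and use $\rho=2^in/\beta$. This gives
$$48\beta\,\mathcal E_{\rm cvx}(\beta)\ge\frac14\sum_j\Big\lfloor\log_2\frac{2\beta\ell_j}n\Big\rfloor\ge\frac18\sum_j\log_2\frac{2\beta\ell_j}n.\qquad∎$$

**Proof of Theorem 4.** *Lower bound.* Let $J$ be convex and $\beta$-smooth with $|J-W|\le\epsilon$, and let $S$ be optimal for $Q(\beta)$. Theorem 2 gives $e_n\lesssim\epsilon$ and $n-1\lesssim\beta\epsilon$. In particular, $J$ approximates $W_1(\cdot,\hat\mu_0)$ within $O(\epsilon)$.

Fix $b\le\beta$ and put $t=(b\beta)^{-1/2}$. Scan the atoms of $\hat\mu_0$ in order of nonincreasing mass. Keep the first, and keep each later atom if its mass times its distance to the kept atoms is at least $t$. The $P$ kept atoms are $t$-separated, and $e_P\le e_n+(n-1)t$.

Apply Proposition 3 to the target $\hat\mu_0$ and a minimal matching of $2\lfloor P/2\rfloor$ kept atoms, with $m_j$ the smaller mass in each pair. Since $\beta t=\sqrt{\beta/b}$, we obtain $(P-1)(1+\log(\beta/b))\lesssim\beta\epsilon$. Therefore
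$$bQ(b)\le be_P+P-1\lesssim\beta\epsilon\Big(\frac b\beta+\sqrt{\frac b\beta}+\frac1{1+\log(\beta/b)}\Big)\lesssim\frac{\beta\epsilon}{1+\log(\beta/b)}.$$

*Upper bound.* Let $Q_k=Q(2^{-k}\beta)$, with an optimal set of size $n_k$ and nearest-point map $\pi_k$. Then $Q_{k+1}\le2Q_k$ and
$$\sum_{k\ge0}(n_k-1)\le\sum_{k\ge0}2^{-k}\beta Q_k\le2\int_0^\beta Q(b)\,db.\tag{10}$$

Use the seminorm $\|f\|_*=\min_c\int|f-c|\,d\mu_0$. Let $K_k$ be the least number of balls of radius $2Q_k$ that cover the $1$-Lipschitz functions. Every such function has $\|f-f\circ\pi_k\|_*\le Q_k$. For large $k$ we have $n_k=1$, and hence $K_k=1$.

As $f$ ranges over the $1$-Lipschitz functions in one ball of radius $2Q_{k+1}$, the functions $f\circ\pi_k$ form a set of diameter at most $10Q_k$. Modulo constants, they lie in a space of dimension $n_k-1$. They can be covered by $21^{n_k-1}$ balls of radius $Q_k$, so $K_k\le21^{n_k-1}K_{k+1}$. By (10), $\log K_0\lesssim\int_0^\beta Q$.

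Now let $n=n_0$, with quantization $\hat\mu_0=\sum p_i\delta_{y_i}$. The case $n=1$ is linear, as before, so assume $n\ge2$. Fix a $1$-Lipschitz $g$ in each of the $K_0$ balls. After adding a constant, any $1$-Lipschitz $f$ in that ball satisfies $\sum_ip_i|f(y_i)-g(y_i)|\le6Q_0$. Round $f(y_i)$ up to
$$w_i=g(y_i)+k_i\frac{Q_0}{np_i},\qquad k_i\in\mathbb Z.$$
Then $\sum|k_i|\le7n$, which allows at most $2^n\binom{8n}n\le2^{9n}$ vectors per ball. Also $\sum p_i(w_i-f(y_i))\le Q_0$. By (5), the maximum of $G_\mu$ over all these vectors is within $2Q_0$ of $W(\mu)$. Lemma 4 and (10) give
$$\mathcal E_{\rm cvx}(\beta)\le2Q_0+\frac{\log K_0+9n}\beta\lesssim\frac1\beta\int_0^\beta Q(b)\,db.$$

*Comparison.* Let $B=\sup_{b\le\beta}bQ(b)(1+\log(\beta/b))$. If $\beta e_1\le1$, then $Q=e_1$ on $(0,\beta]$ and $\int_0^\beta Q\le B$. Otherwise (1) gives $\int_0^{1/e_1}Q\le1\le B$, while
$$\int_{1/e_1}^\beta Q(b)\,db\le\int_{1/e_1}^\beta\frac{B\,db}{b(1+\log(\beta/b))}=B\log(1+\log(\beta e_1)).\qquad∎$$

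**Proof of Proposition 4.** Let $v_i=\exp(\gcd(i,M))$ and $\beta=\sum_{i=0}^Mv_i$, so that $2\exp(M)\le\beta\le3\exp(M)$. The first target is $\beta^{-1}\sum_{i=0}^Mv_i\delta_i$. The second is uniform on $2M$ points with consecutive gaps $2Mv_i/\beta$, for $1\le i<2M$. In each case $X$ is the convex hull of the support. Each target has diameter at most $4M$ and two parts of mass at least $\frac13$ at distance at least $2M/3$. Hence $e_1\asymp M$.

*The functions $Q$ are comparable.* For a power of two $K\le M$, let $b_K=\beta\exp(-K)$. In the first target, select the multiples of $K$. In the second, select one point from each block of $K$ consecutive points. In both cases there are between $M/K+1$ and $2M/K$ selected atoms, and they are $(1/b_K)$-separated. Using them as centers costs at most $2MK\exp(K/2)/\beta$. Together with Lemma 3(ii), this gives $b_KQ(b_K)\asymp M/K$ for both targets.

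Since $bQ(b)$ is nondecreasing and at most $2M$, the two functions are comparable for $b\ge b_M$. For $b\le b_M$, monotonicity and (1) give $bQ(b)\asymp\min(1,bM)$ for both.

*The second target.* Theorem 3 gives $\beta\,\mathcal E_{\rm cvx}(\beta)\asymp\sum_{i=1}^{2M-1}\gcd(i,M)\asymp M\log M$.

*The first target.* Given $\mu$, let $f(x)=(\mu_0-\mu)([0,x])$. Then $\int\psi\,d(\mu-\mu_0)=\int\psi'f\,dx$, and $f$ is nonincreasing on each gap $[i-1,i)$. An optimal $\psi$ thus has slope $+1$ on $(i-1,z_i)$ and slope $-1$ on $(z_i,i)$, for some $z_i\in[i-1,i]$.

Let $a_i=\min(f(i-1),-f(i^-))$, and call gap $i$ active if $a_i>0$. In an inactive gap, take $z_i$ to be an endpoint and set $k_i=0$. In an active gap, set $k_i=\lceil\log_2\max(1,\beta a_i)\rceil$ and round $z_i$ to a multiple of $2^{-k_i}$. Rounding in the cheaper direction loses at most $2a_i2^{-k_i}\le2/\beta$.

We claim that $\sum k_i\le5M$. Between two active gaps $i<j$, the function $f$ rises by at least $a_i+a_j$, so the target has at least this much mass between them. For an active gap $i$, take the largest dyadic subinterval of $[0,M]$ that contains it and no other active gap, and call its length $K_i$. These intervals have disjoint interiors, so $\sum K_i\le M$.

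If $K_i<M$, the parent interval contains another active gap, and its interior has target mass at most $2K_i\exp(K_i)/\beta$. If $K_i=M$, we use $a_i\le1$. In either case $\beta a_i\le3K_i\exp(K_i)$, so $k_i\le5K_i$. This proves the claim.

As $\mu$ varies, at most $\binom{6M}M2^{6M}\le2^{12M}$ rounded functions occur, up to additive constants. The maximum over them is within $2M/\beta$ of $W$. Lemma 4 gives $\mathcal E_{\rm cvx}(\beta)\lesssim M/\beta$. ∎
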